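# Sharp Moment Conditions for Convergence of Conditional Particle Filters with Unbounded Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional particle filter is the Markov kernel behind particle Gibbs sampling. We study it with unbounded importance weights, for multinomial resampling without backward sampling, with $N\ge2$ particles and $T$ time steps. First, we prove a conjecture of Andrieu, Lee and Vihola: in every model, the kernel is geometrically ergodic only if the weights are essentially bounded. Second, suppose that the normalized weights have bounded conditional moments of order $p>1$ and that the normalized predictive likelihoods are bounded. If $N\gtrsim T^{\max(1,1/(p-1))}$, then the total variation error after $n$ iterations, averaged over the initial path, is $O(e^{-cn}+T(Nn)^{1-p})$. Neither the polynomial term nor the growth of $N$ can be improved. Third, for bounded likelihoods and localized weight singularities, we bound the error from both sides by the tail of the largest weight. In these models, finite second moments of the weights are necessary and sufficient for the stationary chain to have mean square error $O(1/n)$ for all bounded functions.

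## 1. Introduction

A particle filter uses $N$ weighted samples to approximate the posterior distribution of the states in a model

$$
x_0\sim f_0(x_0),\qquad x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g_t(y_t\mid x_t),\qquad t=1,\dots,T. \tag{1}
$$

The samples are drawn from importance distributions $q_t$ and receive the weights $w_t=g_tf_t/q_t$. These weights can be unbounded, for example when $q_t$ has a zero. Mbalawata and Särkkä [1] showed that, for bounded $g_t$, bounded conditional moments of order two or four still give the usual $L^2$ or $L^4$ rate as $N\to\infty$. Related results for random weights are in [2].

A particle filter can also be made exact by keeping $N$ fixed and running it repeatedly, each run being conditioned on a path selected from the previous one. This *conditional particle filter* was introduced by Andrieu, Doucet and Holenstein [3]. With bounded weights it is uniformly ergodic [4, 5, 6], and under a stability assumption $N\propto T$ gives a rate independent of $T$ [5, 6]. The mixing time bounds for backward sampling in [7] also use bounded weights.

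Much less is known for unbounded weights. Andrieu, Lee and Vihola proved that uniform ergodicity then fails. They ruled out geometric ergodicity under additional conditions and conjectured that it always fails [6, Conjecture 24]. For independence samplers, which are close to the case $T=1$, the corresponding dichotomy is due to Mengersen and Tweedie [8], and polynomial rates and variance criteria are available [9, 10, 11]. We know of no earlier convergence rate for conditional particle filters with $T\ge2$ and unbounded weights.

This paper has three main results.

* **Theorem 3.1** proves the conjecture, with no additional assumption on the model.
* **Theorem 4.3** shows that moment conditions of the type used in [1], of any order $p>1$, give the rate $n^{1-p}$ for every $N\ge2$. Under the stability assumption of [6], it gives the optimal dependence on $N$ and $T$. In particular, second moments are enough for the scaling $N\propto T$, and no smaller order is.
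* **Theorem 5.3** gives two-sided bounds when the likelihoods are bounded and the singularities of the weights are localized. It yields necessary and sufficient moment conditions.

Several of our tools come from earlier work. Freezing a second path to obtain a minorization is the method of [6]. We use weak Poincaré inequalities as in [12, 13], and a comparison along paths in the spirit of [14]. The main new steps are the construction of a trap from path-dependent thresholds (Lemma 3.2) and the removal of large weights one at a time (Lemma 5.5).

## 2. Conditional Particle Filtering

We work in a setting that contains both (1) and the models of [6]. The states lie in arbitrary measurable spaces. For $t=1,\dots,T$, let $q_t(x_{t-1},dx_t)$ be a Markov kernel and let $w_t(x_{t-1},x_t)\in[0,\infty)$ be measurable. Here $x_0$ is a fixed point, and a random initial state is treated as part of $x_1$. For a path $x=x_{1:T}$ we write $w_t(x)$. Define

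$$
Q_t=w_tq_t,\qquad \gamma_t=Q_1\otimes\cdots\otimes Q_t,\qquad Z_t=\gamma_t(1),\qquad \pi=\gamma_T/Z_T,
$$

where $Z_0=1$ and we assume $0<Z_T<\infty$. In model (1), $Z_t=p(y_{1:t})$ and $\pi$ is the smoothing distribution. Algorithm 1 defines a Markov kernel $P$ on the paths whose weights are all positive.

> **Algorithm 1. Conditional particle filter with reference path $x$**
>
> * For $t=1,\dots,T$:
>   * Set $\xi_t^1=x_{1:t}$.
>   * Independently for $i=2,\dots,N$, choose a parent $j$ with probability $w_{t-1}^j/S_{t-1}$, and form $\xi^i_t$ by extending $\xi^j_{t-1}$ with a draw from $q_t$. At $t=1$, simply draw from $q_1$.
>   * Set $w_t^i=w_t(\xi_t^i)$ and $S_t=\sum_{i=1}^Nw_t^i$.
> * Output $\xi_T^j$ with probability $w_T^j/S_T$.

In the standard particle filter, particle 1 is sampled like the others. That filter defines the measures $\gamma_t^N=Z_{t-1}^NN^{-1}\sum_iw_t^i\delta_{\xi_t^i}$, where $Z_t^N=\gamma_t^N(1)$ and $Z_0^N=1$. They are set to zero once all weights vanish. If $\mathsf F_t$ is the history up to time $t$, then $\mathrm E[\gamma_t^N\mid\mathsf F_{t-1}]=\gamma^N_{t-1}\otimes Q_t$. The extended target construction of [3] gives, with $0/0=0$,

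$$
\pi(dx)P(x,dx')=\frac1{Z_T}\,\mathrm E\left[\frac{\gamma_T^N(dx)\,\gamma_T^N(dx')}{Z_T^N}\right]. \tag{2}
$$

Hence $P$ is a self-adjoint, positive semidefinite contraction on $L^2(\pi)$; see also [4, 6]. Its Dirichlet form is

$$
\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle=\tfrac12\iint\pi(dx)P(x,dx')\,(\phi(x)-\phi(x'))^2 .
$$

We measure convergence by

$$
\beta(n)=\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|_{\rm TV},
$$

where $\|\cdot\|_{\rm TV}$ is the supremum over measurable sets. Whenever $\beta$ is used, the $\sigma$-fields are assumed countably generated, so that the integrand is measurable. The sequence $\beta(n)$ is nonincreasing.

In stationarity, the probability of leaving a set $A$ at a given step is $\mathcal E(1_A)$. Therefore

$$
\beta(n)\ge\int_A\pi(dx)\,\big(P^n(x,A)-\pi(A)\big)\ge\pi(A)(1-\pi(A))-n\,\mathcal E(1_A). \tag{3}
$$

For the stationary chain $(X^{(i)})$, the autocovariance of a bounded $\phi$ at lag $n$ is at most $2\|\phi\|_\infty^2\beta(n)$. Therefore

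$$
\mathrm E\Big|\frac1n\sum_{i=1}^n\phi(X^{(i)})-\pi(\phi)\Big|^2\le\frac{\|\phi\|_\infty^2}{n}\Big(1+4\sum_{i\ge1}\beta(i)\Big). \tag{4}
$$

Let $r$ be the last time at which the ancestor of the output is particle 1, with $r=0$ if there is no such time. Splitting according to $r$ gives $P=\sum_{r=0}^TP_r$. The output of $P_r$ agrees with $x$ up to time $r$.

**Lemma 2.1.** *For $r<T$, let $\mathrm E^r_{x,x'}$ refer to Algorithm 1 with particle 2 fixed at $x'_{1:u}$ for all $u>r$. With the convention $w_0/S_0=1$,*

$$
P_r(x,dx')=\delta_{x_{1:r}}(dx'_{1:r})\prod_{u>r}Q_u(x'_{u-1},dx'_u)\;\mathrm E^r_{x,x'}\Big[\frac{w_r(x)}{S_r}\prod_{u>r}\frac{N-1}{S_u}\Big]. \tag{5}
$$

*In particular,*

$$
P_r(x,dx')\le N^T\,\delta_{x_{1:r}}(dx'_{1:r})\prod_{u>r}q_u(x'_{u-1},dx'_u)\min\Big\{1,\frac{w_u(x')}{w_u(x)}\Big\}. \tag{6}
$$

*Proof.* The ancestors of the output after time $r$ have $(N-1)^{T-r}$ possible index sequences. By symmetry, each contributes as much as $(2,\dots,2)$. For that sequence, choosing parent 1 at time $r+1$ contributes $w_r(x)/S_r$. Drawing $x'_u$ and then selecting it contributes $q_u(x'_{u-1},dx'_u)\,w_u(x')/S_u$. Given the past, the remaining particles are sampled independently of these choices. This proves (5). The bound (6) follows from $S_r\ge w_r(x)$ and $S_u\ge w_u(x)+w_u(x')$. ∎

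## 3. Geometric Convergence

**Theorem 3.1.** *For every $T\ge1$ and $N\ge2$, the following are equivalent.*

1. *Every $w_t$ is $\pi$-essentially bounded.*
2. *For some $c>0$, $P(x,\cdot)\ge c\,\pi$ for $\pi$-almost every $x$.*
3. *$P$ is geometrically ergodic. That is, for some $\rho<1$ and some finite measurable $C(x)$, we have $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le C(x)\rho^n$ for all $n$ and $\pi$-almost every $x$.*
4. *For some $c>0$, $\mathcal E(\phi)\ge c\operatorname{Var}_\pi\phi$ for all $\phi\in L^2(\pi)$.*

The implication (1)⇒(2) is from [6], and (3)⇒(1) is the conjecture.

*Proof.* (1)⇒(2). Choose $K$ so large that all weights are at most $K$ $\pi$-almost everywhere, and that $G=\{K^{-1}\le w_t\le K\text{ for all }t\}$ has probability $\eta>0$ under $q_1\otimes\cdots\otimes q_T$. Let $x$ and $x'$ have weights at most $K$. Under $\mathrm E^0_{x,x'}$, consider the event that each of the particles $3,\dots,N$ always chooses itself as parent and traces a path in $G$. Its probability is at least $\eta^{N-2}(NK^2)^{-NT}$, and on it every $S_u$ is at most $NK$. Now use (5) with $r=0$.

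(2)⇒(3) is Doeblin's argument.

(3)⇒(4). Let $\phi$ be bounded, centered, and zero outside $\{C(x)\le m\}$ for some $m$. Then $\langle\phi,P^n\phi\rangle=O(\rho^n)$, so the spectral measure of $\phi$ is carried by $[0,\rho]$. Hence $\mathcal E(\phi)\ge(1-\rho)\pi(\phi^2)$. Such functions are dense among the centered functions of $L^2(\pi)$.

(4)⇒(1). If (1) fails, Lemma 3.2 gives, for every $\delta>0$, a set $A$ with $\operatorname{Var}_\pi1_A>0$ and $\mathcal E(1_A)\le\delta\pi(A)\le2\delta\operatorname{Var}_\pi1_A$. This contradicts (4). ∎

The chain may leave a level set $\{w_t>K\}$ easily, because a particle that branches off the reference path can have a weight just below $K$. We therefore let the level depend on the path and adjust it once for each possible branching time.

**Lemma 3.2.** *Suppose that $w_t$ is not $\pi$-essentially bounded for some $t$. Then for every $\delta>0$ there is a set $A$ with $0<\pi(A)\le1/2$ and $P(x,A^c)\le\delta$ for all $x\in A$.*

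*Proof.* Put $\ell=\log w_t$. For $0\le r<t$, let $\nu_r(x_{1:r},\cdot)$ be the distribution of $\ell$ when $x_{1:r}$ is extended using $q_{r+1},\dots,q_t$. Fix an integer $J\ge2$, and define $d_{t-1},\dots,d_0$ by the backward recursion

$$
d_r=\log J+J\sum_{u=r+1}^{t-1}d_u .
$$

Fix a real number $L$ and set $\theta_{-1}=L$. Given $\theta_{r-1}$, consider the $J$ disjoint intervals

$$
\big(\theta_{r-1}-(j+1)d_r,\ \theta_{r-1}-jd_r\big],\qquad j=0,\dots,J-1 .
$$

At least one has $\nu_r(x_{1:r},\cdot)$-measure at most $1/J$. Let $\theta_r$ be the right endpoint of the first such interval. Then $\theta_r$ is a measurable function of $x_{1:r}$, and

$$
\theta_{r-1}-Jd_r\le\theta_r\le\theta_{r-1},\qquad \nu_r\big(x_{1:r},(\theta_r-d_r,\theta_r]\big)\le1/J. \tag{7}
$$

Define $A=\{x:\ell(x)>\theta_{t-1}(x)\}$. Then

$$
\{\ell>L\}\subset A\subset\Big\{\ell>L-J\sum_{r=0}^{t-1}d_r\Big\}.
$$

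The numbers $d_r$ do not depend on $L$, so $0<\pi(A)\le1/2$ for large $L$.

Let $x\in A$. Membership in $A$ depends only on $x_{1:t}$, so $P_r(x,A^c)=0$ for $r\ge t$. Suppose that $r<t$, $x'_{1:r}=x_{1:r}$ and $x'\notin A$. By (7),

$$
\ell(x')\le\theta_{t-1}(x')\le\theta_r(x')=\theta_r(x)
$$

and

$$
\ell(x)>\theta_r(x)-J\sum_{u=r+1}^{t-1}d_u=\theta_r(x)-d_r+\log J .
$$

Thus either $\ell(x')\in(\theta_r(x)-d_r,\theta_r(x)]$, or $w_t(x')/w_t(x)\le1/J$. By (6) and (7), each case contributes at most $N^T/J$ to $P_r(x,A^c)$. Hence $P(x,A^c)\le2TN^T/J$, and $J$ is arbitrary. ∎

**Remark 3.3.** The theorem does not extend to backward sampling. In that variant, the final state is selected as before. Each earlier state is then selected among the particles at time $t$, with probability proportional to the particle's weight times its transition density $f_{t+1}$ to the state already selected.

Take $T=N=2$ and states in $\mathbb R/\mathbb Z$. Let $f_t=g_t=q_1=1$ and $q_2(x_2\mid x_1)=1-\cos2\pi(x_2-x_1)$. Then $w_2=1/q_2$ has infinite variance.

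From any path, with probability $1/4$, particle 2 at time 2 has parent 1 and the backward step selects particle 2 at time 1. The output $x_1'$ is then uniform and independent of $x_2'$. So the chain enters $\{w_2\le1\}$ with probability at least $1/8$. From that set, the output has a density component of at least $\frac14q_2/(1+q_2)\ge q_2/12$. The two-step kernel therefore dominates $\frac1{96}\,q_1\otimes q_2$, and the chain is uniformly ergodic.

## 4. Polynomial Convergence under Moment Conditions

### 4.1. The Convergence Rate

In this section all $Z_t$ are finite. We use the normalized weights $\bar w_t=w_tZ_{t-1}/Z_t$ and the kernels $\bar Q_t=\bar w_tq_t$.

**Assumption 4.1.** There is $\kappa\ge1$ such that $\bar Q_{s+1}\cdots\bar Q_t1(x_s)\le\kappa$ for all $0\le s<t\le T$ and all $x_s$.

**Assumption 4.2.** There are $p>1$ and $M<\infty$ such that $\int\bar w_t^{\,p}\,q_t(x_{t-1},dx_t)\le M$ for all $t$ and all $x_{t-1}$.

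For fixed $T$, both assumptions follow from those of [1], with $p=2$ or $p=4$. Assumption 4.1 is the stability condition of [6]. In model (1) it reads $p(y_{s+1:t}\mid x_s)\le\kappa\,p(y_{s+1:t}\mid y_{1:s})$, so it does not involve the importance distribution. It holds for every $T$ if $f_t(\cdot\mid x)\le\kappa f_t(\cdot\mid\tilde x)$ for all $t$, $x$ and $\tilde x$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. Let $N\ge2$ and $D\ge1$ satisfy $T\le DN^{\min(1,p-1)}$. Then there are $c,C>0$, depending only on $p,\kappa,M,D$, such that*

$$
\beta(n)\le Ce^{-cn}+\frac{CT}{(Nn)^{p-1}}\quad(n\ge1),\qquad\qquad\sum_{n\ge1}n^{p-2}\beta(n)\le C .
$$

The choice $D=T$ covers every $N\ge2$. Since total variation distances decrease in $n$, the second bound gives $\|P^n(x,\cdot)-\pi\|_{\rm TV}=o(n^{1-p})$ for $\pi$-almost every $x$. For $p=2$ and $N\ge T/D$, the mean square error in (4) is at most $C\|\phi\|_\infty^2/n$, with $C$ depending only on $\kappa,M,D$.

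In the rest of this section we write

$$
\alpha=p-1,\qquad a=\min(1,\alpha),\qquad v_t=\frac{\kappa\bar w_t}{N-1},\qquad V=\prod_{t=1}^T(1+v_t).
$$

*Proof.* Put $s=1/V$. By Lemma 4.5 and Jensen's inequality, $\pi(s)\ge\pi(V^\alpha)^{-1/\alpha}\ge c$. By Lemma 4.4, with $m=\pi(s\phi)/\pi(s)$,

$$
\mathcal E(\phi)\ge\tfrac12\iint s(x)s(x')(\phi(x)-\phi(x'))^2\,\pi(dx)\pi(dx')=\pi(s)\,\pi\big((\phi-m)^2/V\big).
$$

So Lemma 4.6 applies with $U=V$ and with $K$ from Lemma 4.5. The choice $k=\alpha$ gives the first bound. The choice $k=\alpha+1$ gives the second, because $\sum_nn^{\alpha-1}\min(1,V/n)^{\alpha+1}\le CV^\alpha$. ∎

**Lemma 4.4.** *Under Assumption 4.1, $P(x,dx')\ge\pi(dx')/(V(x)V(x'))$.*

*Proof.* Rescaling the weights does not change $P$, so we run the algorithm with $\bar w_t$. Let $Y_t=\prod_{u\le t}S_u/(N-1)$ and $e_t=\mathrm E^0_{x,x'}Y_t$. By (5) and Jensen's inequality, $P_0(x,dx')\ge\pi(dx')/e_T$.

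Define the measures

$$
\mu_t=\mathrm E^0_{x,x'}\Big[\frac{Y_{t-1}}{N-1}\sum_{i=1}^N\bar w_t^i\,\delta_{\xi^i_t}\Big],
$$

and let $\mu_0$ be the unit mass at $x_0$. Then $\mu_t(1)=e_t$. Separating the two fixed particles from the other $N-2$ gives

$$
\mu_t=\frac{N-2}{N-1}\,\mu_{t-1}\otimes\bar Q_t+\frac{e_{t-1}}{N-1}\Big(\bar w_t(x)\delta_{x_{1:t}}+\bar w_t(x')\delta_{x'_{1:t}}\Big).
$$

We iterate this identity. Assumption 4.1 and $\bar Q_1\cdots\bar Q_t1(x_0)=1$ give

$$
e_t\le1+\sum_{u=1}^te_{u-1}\big(v_u(x)+v_u(x')\big).
$$

By induction, $e_T\le\prod_u(1+v_u(x)+v_u(x'))\le V(x)V(x')$. ∎

**Lemma 4.5.** *Under the hypotheses of Theorem 4.3, there are $C,K\ge1$, depending only on $p,\kappa,M,D$, such that $\pi(V^\alpha)\le C$ and $\pi(V^\alpha1_{V>K})\le CTN^{-\alpha}$.*

*Proof.* For a function $\psi\ge0$, put

$$
[\psi]=\kappa\max_t\sup_{x_{t-1}}\int\bar w_t\,\psi(v_t)\,q_t(x_{t-1},dx_t).
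$$

For any set $I$ of times and any functions $\psi_t\ge0$,

$$
\pi\Big(\prod_{t\in I}\psi_t(v_t)\Big)\le\prod_{t\in I}[\psi_t].
$$

To see this, integrate $\bar Q_1\otimes\cdots\otimes\bar Q_T$ backward in time. The stretch of times outside $I$ that follows each $t\in I$ contributes at most $\kappa$, and the initial stretch contributes 1. Expanding products now gives

$$
\pi\Big(\prod_u(1+\psi(v_u))\Big)\le e^{T[\psi]},\qquad \pi\Big(\chi(v_t)\prod_{u\ne t}(1+\psi(v_u))\Big)\le[\chi]\,e^{T[\psi]}. \tag{8}
$$

Let $\delta=TN^{-\alpha}\le D$. Assumption 4.2 implies $T[v^\alpha]\le C\delta$ and $T[v^a]\le CTN^{-a}\le C$. Use (8) with $\psi(v)=(1+v)^\alpha-1\le C(v^a+v^\alpha)$ and $\chi(v)=2^\alpha v^\alpha$. This gives

$$
\pi(V^\alpha)\le C,\qquad \pi\big(V^\alpha1_{\max_tv_t>1}\big)\le C\delta .
$$

On the remaining event, $V$ equals $V_0=\prod_t(1+v_t1_{v_t\le1})$. Let $\lambda\ge1$ and $0\le v\le1$. Treating $\lambda v\le1$ and $\lambda v>1$ separately shows that

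$$
(1+v)^\lambda-1\le2\lambda v^a+\lambda^\alpha e^\lambda v^\alpha .
$$

Take $\lambda=p+\frac12\log(D/\delta)$, so that $\delta\lambda^\alpha e^\lambda\le C$. Then (8) gives $\pi(V_0^\lambda)\le e^{C_1\lambda}$ for a constant $C_1$. With $K=e^{C_1+2}$,

$$
\pi(V_0^\alpha1_{V_0>K})\le K^{\alpha-\lambda}e^{C_1\lambda}=K^\alpha e^{-2\lambda}\le K^\alpha\delta .\qquad∎
$$

The next lemma uses only the reversibility and positivity of $P$. It is needed again in Section 5.

**Lemma 4.6.** *Let $s$ and $U$ be measurable functions with $0\le s\le1$, $\pi(s)\ge s_0>0$ and $U>0$. Suppose that $P(x,dx')\ge s(x)s(x')\pi(dx')$. Suppose also that for every $[0,1]$-valued $\phi$ there is $m\in[0,1]$ with*

$$
\pi\big((\phi-m)^2/U\big)\le B_0\,\mathcal E(\phi). \tag{9}
$$

*Then for all $k>0$ and $K\ge1$ there are $c,C>0$, depending only on $s_0,B_0,k,K$, such that*

$$
\beta(n)\le Ce^{-cn}+C\,\Psi(n),\qquad\text{where }\ \Psi(n)=\pi\big(\min(1,U/n)^k\,1_{U>K}\big).
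$$

*Proof.* Write $H(u)=\pi(U>u)$ and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Let $0\le\phi\le1$ and $u\ge1$. Inequality (9) and the positivity of $P$ give

$$
\operatorname{Var}\phi\le B_0u\,\mathcal E(\phi)+H(u),\qquad \mathcal E(\phi)\le\operatorname{Var}\phi-\operatorname{Var}P\phi .
$$

The kernel $R(x,dx')=P(x,dx')-\frac12s(x)s(x')\pi(dx')$ is sub-Markov and self-adjoint, with spectrum in $[-\frac12,1]$. Hence

$$
\|\phi\|^2-\|R\phi\|^2\ge\tfrac12\langle\phi,(I-R)\phi\rangle=\tfrac12\mathcal E(\phi)+\tfrac14\pi(s\phi)^2 .
$$

Moreover, $|\pi(s)\pi(\phi)-\pi(s\phi)|\le(\operatorname{Var}\phi)^{1/2}$, which implies

$$
\|\phi\|^2\le3s_0^{-2}\big(\operatorname{Var}\phi+\pi(s\phi)^2\big).
$$

Let $b_n$ be either $\operatorname{Var}P^n\phi$ or $\|R^n1\|^2$. Both sequences are nonincreasing and at most 1. With $B=3s_0^{-2}\max(2B_0,4)$, the inequalities above give $b_n\le Bu(b_n-b_{n+1})+BH(u)$. Consequently

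$$
b_{n+l}\le BH(u)+e^{-l/(Bu)}\,b_n\qquad(u\ge1). \tag{10}
$$

Put $u_j=2^jK$ and $l_j=\lceil(k+1)Bu_j\rceil$. Given $n\ge1$, let $J\ge0$ be maximal with $l_1+\dots+l_J\le n$. Then $u_J\ge c_1n$, where $c_1=1/(8(k+1)B)$. Starting from $b_0$, apply (10) with $(l,u)=(n,K)$ and then with $(l_j,u_j)$ for $j=1,\dots,J$. This gives

$$
b_{2n}\le e^{-n/(BK)}+B\sum_{j=0}^J2^{-(k+1)(J-j)}H(u_j).
$$

On $\{U>u_j\}$ we have $\min(1,U/n)\ge c_12^{j-J}$. Hence $H(u_j)\le c_1^{-k}2^{k(J-j)}\Psi(n)$, and

$$
b_{2n}\le e^{-n/(BK)}+C\,\Psi(n). \tag{11}
$$

It remains to pass to total variation. Let $\nu=s\pi/\pi(s)$. Each measure $(P-R)(x,\cdot)$ is a multiple of $\nu$. Decomposing according to the first use of $P-R$ among the first $2l$ steps gives

$$
\|P^{4l}(x,\cdot)-\pi\|_{\rm TV}\le R^{2l}1(x)+\|\nu P^{2l}-\pi\|_{\rm TV}.
$$

Here $\pi(R^{2l}1)=\|R^l1\|^2$, and $\nu P^{2l}\phi-\pi(\phi)=\operatorname{Cov}(P^ls,P^l\phi)/\pi(s)$. With $l=2n$, inequality (11) and the Cauchy–Schwarz inequality give

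$$
\beta(8n)\le(1+s_0^{-1})\big(e^{-n/(BK)}+C\Psi(n)\big).
$$

The claim follows because $\beta$ and $\Psi$ are nonincreasing and $\Psi(n)\le16^k\Psi(16n)$. ∎

### 4.2. Sharpness

**Proposition 4.7.** *Fix $p>1$ and consider the models that satisfy Assumptions 4.1 and 4.2 with $\kappa=1$ and $M=2$.*

1. *For each $D\ge1$ there is $c>0$ with the following property. For all $n\ge1$, $N\ge2$ and $T\le DN^{a}$, one of these models has $\beta(n)\ge cT(Nn)^{1-p}$.*
2. *For all $N\ge2$ and $T\ge1$, one of these models has $\beta(n)\ge1-n\exp(-T/(2N^a))$ for every $n$.*

By part 2, a convergence rate that is uniform in $T$ over this class requires $T/N^{\min(1,p-1)}$ to stay bounded.

*Proof.* Let every $q_t$ be uniform on $[0,1]$. For $L>1$, let $w_t=w(x_t)$, where $w=L$ on $[0,L^{-p}]$ and $w=(1-L^{-\alpha})/(1-L^{-p})\le1$ elsewhere. Then $\int w=1$ and $\int w^p\le2$. The measure $\pi$ is a product measure, with $\pi(w_t=L)=L^{-\alpha}$.

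For part 1, take $L=C_0Nn$ with $C_0=\max(4,(4D)^{1/\alpha})$. Then $\eta=TL^{-\alpha}\le1/4$. The set $A=\{\max_tw_t=L\}$ satisfies $\eta-\eta^2/2\le\pi(A)\le\eta$. Entering $A$ requires a newly sampled particle of weight $L$, so $\mathcal E(1_A)\le TNL^{-p}\le\eta/(4n)$. By (3), $\beta(n)\ge\eta/4$.

For part 2, take $L=N$ if $\alpha<1$, and take $w\equiv1$ otherwise. The weights do not depend on the choice of parents. Tracing the output backward and using Jensen's inequality, we see that the total mass of $P_0(x,\cdot)$ is

$$
\prod_t\mathrm E\Big[1-\frac{w(x_t)}{S_t}\Big]\le\prod_t\Big(1-\frac{w(x_t)}{w(x_t)+N-1}\Big).
$$

The $\pi$-integral of the right side is at most $\exp(-T/(2N^a))$. The first coordinate changes only in a step with $r=0$, and its distribution under $\pi$ has no atoms. A union bound over $n$ stationary steps finishes the proof. ∎

## 5. Necessary and Sufficient Moment Conditions

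We now fix the model and $T$, and determine the rate without assuming any moment of order greater than one.

**Assumption 5.1.** There is $c_g<\infty$ such that $Q_t1\le c_g$ for every $t$.

In model (1) this holds for any importance distribution if $g_t\le c_g$.

**Assumption 5.2 (localized singularities).** There are $K<\infty$ and $\varepsilon>0$ such that, whenever $t<T$ and $w_t(x_{t-1},x_t)>K$,

$$
m_t(x_t):=\int\prod_{u>t}1_{w_u\le K}\,Q_u(x_{u-1},dx_u)\ge\varepsilon .
$$

This assumption covers the point singularities discussed in [1]. Suppose that $f_t,g_t,q_t$ are continuous densities on a closed subset of a Euclidean space, that $q_t>0$ almost everywhere, and that $p(y_{t+1:T}\mid x_t)>0$ for all $x_t$. Suppose also that $w_t$ is bounded when $x_t$ lies outside a compact set. By Fatou's lemma, the functions

$$
x_t\mapsto\int\prod_{u>t}g_uf_u\,1_{g_uf_u<Kq_u}\,dx_{t+1:T}
$$

are lower semicontinuous. They increase to a positive limit as $K\to\infty$. For large $K$ they are therefore bounded away from zero on the compact set, and Assumption 5.2 holds.

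**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold, and put $W=\max_tw_t$. For every $k>0$ there are $c,C>0$ such that, for all $N\ge2$ and $n\ge1$,*

$$
c\,\pi(W>CNn)\ \le\ \beta(n)\ \le\ Ce^{-cn}+C\,\pi\Big(\min\Big\{1,\frac W{Nn}\Big\}^k\Big).
$$

**Corollary 5.4.** *Let Assumptions 5.1 and 5.2 hold.*

1. *Fix $N\ge2$ and $p>1$. Then $\sum_nn^{p-2}\beta(n)<\infty$ if and only if*
$$
\int w_t^p\,d(\gamma_{t-1}\otimes q_t)<\infty\qquad\text{for }t=1,\dots,T. \tag{12}
$$
2. *Fix $N\ge2$. The mean square error in (4) is $O(1/n)$ for every bounded $\phi$ if and only if (12) holds with $p=2$.*
3. *If $\pi(W>u)\asymp u^{-\alpha}$ as $u\to\infty$ for some $\alpha>0$, then $\beta(n)\asymp(Nn)^{-\alpha}$, uniformly over $N\ge2$ and $n\ge C\log N$.*

Condition (12) is the moment condition of [1], with the supremum over $x_{t-1}$ replaced by an average under the filtering distribution.

For the proofs we rescale the weights so that $c_g=1$. Then $h_t:=Q_{t+1}\cdots Q_T1$ satisfies $m_t\le h_t\le1$, where $m_T=h_T=1$. Increasing $K$ preserves Assumption 5.2. After also decreasing $\varepsilon$, we may assume that $K\ge1$, $\pi(W>K)\le1/2$ and $m_0\ge\varepsilon$. In this section,

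$$
v_t=\frac{w_t}{N-1},\qquad U=\max(K,v_1,\dots,v_T).
$$

Given the past, each newly sampled particle has expected weight at most 1. We apply the conditional Jensen inequality in (5) to $1/S_T,1/S_{T-1},\dots$ in turn. For $r<T$ this gives

$$
P_r(x,dx')\ge\frac{v_r(x)}{1+v_r(x)}\,\delta_{x_{1:r}}(dx'_{1:r})\prod_{u>r}\frac{Q_u(x'_{u-1},dx'_u)}{1+v_u(x)+v_u(x')}, \tag{13}
$$

where the first fraction is 1 if $r=0$.

*Proof of Theorem 5.3.* By (13) with $r=0$, the minorization in Lemma 4.6 holds with $s=Z_T^{1/2}\prod_t(1+w_t)^{-1}$, which does not depend on $N$. Lemma 5.5 gives (9). On $\{U>K\}$ we have $U\le2W/N$, so Lemma 4.6 yields the upper bound.

For the lower bound, put $u=\max(K,4/\varepsilon)Nn$. Lemma 5.6 and (3) give $\beta(n)\ge\pi(w_t>u)/4$ for every $t$. Hence $\beta(n)\ge\pi(W>u)/(4T)$. ∎

*Proof of Corollary 5.4.* For $u\ge K$,

$$
\varepsilon\,\gamma_t(w_t>u)\le Z_T\,\pi(w_t>u)\le\gamma_t(w_t>u). \tag{14}
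$$

Thus (12) is equivalent to $\pi(W^{p-1})<\infty$. Part 1 follows by summing the bounds of Theorem 5.3 with $k=p$. Part 3 follows by taking $k>\alpha$. Sufficiency in part 2 follows from part 1 and (4).

For necessity, suppose that $\pi(w_t)=\infty$ for some $t$. For $L>K$ put

$$
\phi=1_{w_t>K}-\pi(w_t>K),\qquad \psi=\int_K^L1_{w_t>u}\,du .
$$

Expand the square in $\mathcal E(\psi)$. The product of the increments of two indicators is at most the squared increment of the one with the higher level. Lemma 5.6 then gives

$$
\mathcal E(\psi)\le2\int_K^Lu\,\mathcal E(1_{w_t>u})\,du\le\frac{2N}{\varepsilon}\,\pi(\psi).
$$

Also $\langle\phi,\psi\rangle\ge\pi(\psi)/2$. Let $\Sigma=\sum_{i\ge0}\langle\phi,P^i\phi\rangle$. If $\Sigma$ were finite, the spectral theorem and the Cauchy–Schwarz inequality would give $\langle\phi,\psi\rangle^2\le\Sigma\,\mathcal E(\psi)$, and hence $\pi(\psi)\le8N\Sigma/\varepsilon$. But $\pi(\psi)\to\infty$ as $L\to\infty$, so $\Sigma=\infty$. All autocovariances are nonnegative, so $n$ times the mean square error of $\phi$ tends to infinity. ∎

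Replacing a whole path in one step costs the product of its large weights. The next lemma reduces this product to a maximum by removing the large weights one at a time, starting from the last.

**Lemma 5.5.** *Under Assumptions 5.1 and 5.2, inequality (9) holds for $U=\max(K,v_1,\dots,v_T)$, with $B_0$ independent of $N$.*

*Proof.* Call a time $t\in\{1,\dots,T\}$ *marked* for $x$ if $v_t(x)>K$. The times $0$ and $T+1$ are always marked, and we set $v_{T+1}=K$. For a marked time $r\le T$ we have $m_r(x_r)\ge\varepsilon$, so we can define the probability measure

$$
\Lambda_r(x,dz)=\frac{\delta_{x_{1:r}}(dz_{1:r})}{m_r(x_r)}\prod_{u>r}1_{w_u(z)\le K}\,Q_u(z_{u-1},dz_u).
$$

Let $\Lambda_{T+1}$ be the identity kernel. The function $\Lambda_0\phi$ is a constant $m\in[0,1]$.

Let $B_{r,t}$ be the set of paths for which $r<t$ are consecutive marked times. Telescoping over the marked times gives

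$$
(\phi-m)^2\le(T+1)\sum_{0\le r<t\le T+1}1_{B_{r,t}}\,(\Lambda_t\phi-\Lambda_r\phi)^2. \tag{15}
$$

The term with $r=T$ vanishes. Fix $r<T$ and $t>r$, let $x\in B_{r,t}$, and draw $z$ from $\Lambda_t(x,\cdot)$. We use three facts.

First, $z$ agrees with $x$ up to time $\min(t,T)$. Hence $\Lambda_r(z,\cdot)=\Lambda_r(x,\cdot)$ and $v_t(z)=v_t(x)\le U(x)$. By Jensen's inequality,

$$
(\Lambda_t\phi-\Lambda_r\phi)^2(x)\le\iint\Lambda_t(x,dz)\,\Lambda_r(z,dz')\,(\phi(z)-\phi(z'))^2 .
$$

Second, $v_u(z)\le K$ for all $u>r$ other than $t$. For $z'$ drawn from $\Lambda_r(z,\cdot)$, we also have $v_u(z')\le K$ for all $u>r$. So the product of the terms $1+v_u(z)+v_u(z')$ in (13) is at most $(3K)^Tv_t(z)$. The first fraction in (13) is at least $1/2$, because $r$ is marked. Therefore

$$
\frac{\Lambda_r(z,dz')}{v_t(z)}\le\frac{2(3K)^T}{\varepsilon}\,P(z,dz').
$$

Third,

$$
\int_{B_{r,t}}\pi(dx)\,\Lambda_t(x,dz)\le\varepsilon^{-1}\pi(dz).
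$$

This is immediate for $t=T+1$. For $t\le T$, the marginal of $x_{1:t}$ under $\pi$ is $h_t\gamma_t/Z_T\le\gamma_t/Z_T$, and $m_t\ge\varepsilon$ on $B_{r,t}$.

The three facts together give

$$
\pi\big(1_{B_{r,t}}(\Lambda_t\phi-\Lambda_r\phi)^2/U\big)\le4(3K)^T\varepsilon^{-2}\,\mathcal E(\phi).
$$

Summing over the pairs $(r,t)$ in (15) proves the lemma. ∎

**Lemma 5.6.** *Let Assumption 5.1 hold with $c_g=1$. Fix $t$, and suppose that $h_t\ge\varepsilon$ on $\{w_t>K\}$. Then for $u\ge K$,*

$$
\mathcal E(1_{w_t>u})\le\frac N{\varepsilon u}\,\pi(w_t>u).
$$

*Proof.* Let $A=\{w_t>u\}$. In the standard particle filter, let $F$ be the event that some weight at time $t$ exceeds $u$. Then $\gamma_T^N(A)/Z_T^N\le1_F$. Using (2), conditioning on $\mathsf F_t$ and using $h_t\le1$, we get

$$
Z_T\,\mathcal E(1_A)\le\mathrm E[\gamma_T^N(A^c)1_F]\le\mathrm E[\gamma_t^N(A^c)1_F]\le\mathrm E\Big[\frac{Z^N_{t-1}}N\sum_{i\ne j}w_t^i\,1_{w_t^j>u}\Big].
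$$

Given $\mathsf F_{t-1}$, the particles are independent with law $(\gamma^N_{t-1}/Z^N_{t-1})\otimes q_t$, and their weights have mean at most 1. The right side is therefore at most

$$
N(\gamma_{t-1}\otimes q_t)(A)\le\frac Nu\,\gamma_t(A)\le\frac{N}{\varepsilon u}\,Z_T\,\pi(A).\qquad∎
$$

**Remark 5.7.** Assumption 5.2 cannot be omitted. Take $T=2$ and $\alpha>0$. Let $x_1=j\in\{1,2,\dots\}$, with $q_1(j)\propto2^{-(1+\alpha)j}$ and $w_1=2^j$. Under $q_2$, let $x_2\in\{0,1\}$ equal 1 with probability $2^{-j}$, and put $w_2=2^jx_2$. Assumption 5.1 holds and $\pi(W>u)\asymp u^{-\alpha}$. By (6), however, the chain leaves the path $(j,1)$ with probability at most $N^2Z_24^{-j}$. For fixed $N$, inequality (3) then gives $\beta(n)\ge cn^{-\alpha/2}$.

## 6. Analytical Example

Consider the Cox process of [1]. The state is a reflected Brownian motion observed at integer times, so $f$ is bounded, continuous and positive on $[0,\infty)^2$. The measurement $y_t$ is Poisson with mean $\lambda x_t$. The importance distribution is Gamma with shape $\vartheta>1$ and rate $b$. Up to a constant factor,

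$$
w_t=x_t^{\,y_t+1-\vartheta}\,e^{(b-\lambda)x_t}\,f(x_t\mid x_{t-1}).
$$

Suppose first that $b<\lambda$. The weights are then bounded on $\{x_t\ge1\}$, so Assumptions 5.1 and 5.2 hold. Let $y_*=\min_ty_t$. If $y_*\ge\vartheta-1$, the weights are bounded and the chain is uniformly ergodic.

If $y_t<\vartheta-1$, then $w_t>u$ forces $x_t\le Cu^{-1/(\vartheta-1-y_t)}$. Conversely, for large $u$ and $x_{t-1}$ in a bounded set, $0<x_t\le cu^{-1/(\vartheta-1-y_t)}$ implies $w_t>u$. Since $g_t\asymp x_t^{y_t}$ near zero, (14) gives $\pi(w_t>u)\asymp u^{-(y_t+1)/(\vartheta-1-y_t)}$. For $y_*<\vartheta-1$, Corollary 5.4 therefore gives the exact order

$$
\beta(n)\asymp(Nn)^{-(y_*+1)/(\vartheta-1-y_*)},\qquad n\ge C\log N .
$$

In particular, a single zero count gives the rate $(Nn)^{-1/(\vartheta-1)}$. The mean square error is then $O(1/n)$ for all bounded functions exactly when $\vartheta<2$.

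The simulation in [1] uses $\vartheta=3/2$ and $b=\lambda=1/2$, and its data contain a zero count. At such a time, $w_t^pq_t$ is proportional to $x_t^{(1-p)/2}e^{-x_t/2}f^p$, which is integrable exactly when $p<3$. The fourth moment is thus infinite, contrary to the calculation in [1], which replaces a divergent integral by the gamma function at a negative argument.

Theorem 4.3 still applies for every $p<3$. At the time of the zero count, large weights occur only near $x_t=0$, so Lemma 5.6 and (3) give $\beta(n)\ge c(Nn)^{-2}$. With these parameters, $\beta(n)=n^{-2+o(1)}$ for every fixed $N\ge2$.

## 7. Conclusion and Discussion

For the standard particle filter, moment bounds can replace boundedness of the weights without changing the order of convergence [1]. For the conditional particle filter, an essentially unbounded weight always rules out geometric convergence. Bounded conditional moments of order $p$ give the rate $n^{1-p}$ instead. Over the stable models of Section 4, a rate uniform in $T$ is obtained with $N$ of order $T^{\max(1,1/(p-1))}$, and not with fewer particles. For bounded likelihoods and localized singularities, the averaged moment conditions are also necessary.

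The rates proved here hold on average over the initial path, and for almost every initial path, with the model parameters held fixed. They concern the algorithm without backward sampling. Remark 3.3 shows that backward sampling can be uniformly ergodic even when the weights have infinite variance, so it requires a different criterion.
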